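# The price of choosing the exposure threshold after randomization in experiments with network interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Under network interference, the average treatment effect is often estimated from the units that share their treatment with at least a fraction $h$ of their neighbors. The threshold $h$ is rarely known, and Thiyageswaran, McCormick and Brennan proposed selecting it from the data. By that time the randomization is over. We determine what this delay costs. For a known graph, one round of assignment and bounded unit-specific potential outcomes, we compare the worst-case mean squared error of any design and estimator with that of an oracle who knows $h$ when designing the experiment. Over graphs whose two-hop neighborhoods have at most $D$ units, the largest unavoidable ratio has order $(D^2\log D)^{1/3}$. It still has order $D^{2/3}$ if the true threshold is disclosed right after randomization. The lower bounds come from a graph built on an expander, and the matching upper bounds hold on every graph. If the treatment and control thresholds may differ, the largest unavoidable ratio has order $D$.

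## 1 Introduction

When treatment spills over along a network, a unit's outcome reflects a global rollout only if enough of its neighbors are treated as it is. A fractional exposure mapping takes "enough" to mean a fraction $h$. Small thresholds risk bias, and large ones leave few usable units.

Thiyageswaran, McCormick and Brennan [2024] address this at the analysis stage. Their estimator, AdaThresh, estimates the mean squared error (MSE) of the Horvitz–Thompson estimator at each threshold and takes the minimizer. Their guarantee compares this choice with the best threshold for the design that was actually run.

An experimenter who knew $h$ would also have chosen the design to suit it. We ask how close any data-adaptive method can come to that experimenter. The method may use any design and any estimator, biased or not. Its *price* is the largest ratio, over thresholds, of its worst-case MSE to the minimax MSE with the threshold known in advance.

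For bounded unit-specific outcomes, the smallest achievable price on the worst graph has the following order.

| Candidate thresholds | Graphs | Disclosed after randomization | Never disclosed |
|---|---|---|---|
| All $h\in[0,1]$ (Theorem 1) | two-hop balls of size $\le D$ | $D^{2/3}$ | $(D^2\log D)^{1/3}$ |
| All $h\le1-\varepsilon$, against the oracle for $h+\varepsilon$, with $\varepsilon\in(0,1/4)$ fixed (Theorem 2) | degrees $\le d$, at least $d^4$ units | $d^{2/3}$ | $(d^2\log d)^{1/3}$ |
| One threshold per arm (Theorem 3) | two-hop balls of size $\le D$ | $D$ | $D$ |

In the worst case, then, even a selection rule that always found the true threshold would remove only a logarithmic factor of the loss. The rest is incurred when treatment is assigned. A polynomial loss already appears on the powers of cycles used to illustrate AdaThresh, where not knowing whether $h=0$ or $h=1$ at the design stage costs the square root of the degree.

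### 1.1 Related Works

Exposure mappings are developed in Aronow and Samii [2017], and fractional exposure in Ugander et al. [2013] and Eckles et al. [2017]. The guarantee of Thiyageswaran et al. [2024] assumes bounded degrees and a dose-response function shared by all units. Our lower bounds use unit-specific effects and a benchmark that includes the design, so they do not contradict it.

Kandiros et al. [2026] and Karwa and Airoldi [2026] bound the minimax risk over all designs and estimators for a given exposure mapping. Our Lemma 1 is a case of the latter paper's Theorem 4.1.2. That paper also shows that not knowing the *clusters* at the design stage can cost a factor exponential in their size. Here the graph is known. The conflict graph design of Kandiros et al. [2024] has MSE $O(D/n)$ at every threshold, which implies a price of $O(D)$. We know of no better earlier upper bound on the price, and of no earlier lower bound. One layer of our design follows their ordered conflict resolution and the ego clusters of Saint-Jacques et al. [2019].

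Saveski et al. [2017] run unit-level and cluster-level randomization side by side to detect interference. Gao et al. [2026] prove impossibility results for testing exposure mappings. Thiyageswaran et al. [2026] optimize designs that trade interference against homophily and robustness.

Logarithmic costs of adaptation within a fixed experiment go back to Lepski [1990] and Brown and Low [1996], and we use their arguments for our logarithmic factor. Armstrong et al. [2023] study the same kind of risk ratio for a fixed experiment.

### 1.2 Notation

The graph $G$ is undirected, with units $[n]$. Unit $i$ has neighbors $N(i)$ and degree $d_i$, and $B_r(i)$ is the ball of radius $r$ around $i$, including $i$. The letters $c,C,D_0$ denote positive absolute constants, whose values may change. We use $O(\cdot)$ and $\asymp$ with absolute constants.

## 2 Setup

For an assignment $z\in\{0,1\}^n$, let $e_i$ be the treated fraction of $N(i)$, with $e_i=z_i$ if $i$ is isolated. We observe $Y_i=y_i(z_i,e_i)$.

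**Assumption 1 (Bounded outcomes).** The functions $y_i:\{0,1\}\times[0,1]\to[-1,1]$ are non-random. They may differ between units.

This assumption is in force throughout. Write $y_i^x=y_i(x,x)$ for each arm $x\in\{0,1\}$. The average treatment effect is
$$\tau=\frac1n\sum_{i=1}^n\tau_i,\qquad \tau_i=y_i^1-y_i^0 .$$

Unit $i$ is *$h$-exposed* if $|z_i-e_i|\le1-h$, that is, if at least a fraction $h$ of its neighbors share its arm. The threshold $h$ is valid for the outcomes in
$$\mathcal Y_h=\{y:\ y_i(x,e)=y_i^x\text{ whenever }|x-e|\le1-h\}.$$
These classes grow with $h$. The class $\mathcal Y_0$ has no interference, and $\mathcal Y_1$ imposes nothing beyond Assumption 1.

A design is a law $\mu$ for the assignment $Z$, and an estimator is any function of $(Z,Y)$. Define the normalized risks
$$r_h(\mu,\hat\tau)=n\sup_{y\in\mathcal Y_h}\mathbb E(\hat\tau-\tau)^2,\qquad R_h(\mu)=\inf_{\hat\tau}r_h(\mu,\hat\tau),\qquad R_h^*=\inf_\mu R_h(\mu).$$
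Our estimators also use the auxiliary variables that generate $Z$. Averaging over their conditional law given $Z$ removes this dependence and increases no risk.

The two prices are
$$\rho^{\rm late}(G)=\inf_\mu\sup_{h\in[0,1]}\frac{R_h(\mu)}{R_h^*},\qquad 
\rho^{\rm ada}(G)=\inf_{\mu,\hat\tau}\sup_{h\in[0,1]}\frac{r_h(\mu,\hat\tau)}{R_h^*}.\tag{1}$$
In the first, the estimator may depend on $h$ but the design may not. In the second, neither may. Thus $\rho^{\rm late}\le\rho^{\rm ada}$. AdaThresh, run under any design, is among the procedures in the second infimum.

Say that a set $S$ of units *hides arm $x$* at threshold $h$ if no unit of $S$ is both in arm $x$ and $h$-exposed.

**Lemma 1.** For every design and every family $\mathcal S$ of disjoint sets of units,
$$nR_h(\mu)\ge\sum_{S\in\mathcal S}|S|^2\,\mathbb P\{S\text{ hides an arm at }h\}.$$

Singletons always hide an arm, so $R_h^*\ge1$. Bernoulli$(1/2)$ randomization with the Horvitz–Thompson estimator gives $R_0^*\le4$. All proofs are in the appendix.

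### 2.1 Toy example: Tradeoffs in circulant graphs

In the $k$th-power cycle, each unit is joined to the $k$ nearest units on either side. A fully exposed unit requires a long arc with a single treatment. Such an arc hides the other arm, which is costly even if there turns out to be no interference.

**Proposition 1.** Consider the $k$th-power cycle, where $k+1$ divides $n$ and $n\ge(k+1)^2$. Every design satisfies
$$R_0(\mu)\,R_1(\mu)\ge (k+1)^2/30 .$$
For each $t\in[1,k]$, some design has $R_0(\mu)\le Ct$ and $R_1(\mu)\le Ck^2/t$. Moreover $R_0^*\asymp1$ and $R_1^*\asymp k$, so
$$\inf_\mu\max_{h\in\{0,1\}}R_h(\mu)/R_h^*\asymp\sqrt k .$$

On general graphs, with all thresholds as candidates, the exponent rises from $1/2$ to $2/3$.

## 3 Overlaying ego clusters on a base design

Our design starts from any procedure $(\mu_0,\hat\tau_0)$ for one threshold $h_0$. It then overwrites a sparse random set of neighborhoods, which serve the larger thresholds.

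Fix a slack $\varepsilon\in[0,1)$. The main case is $\varepsilon=0$. Measure the effect on unit $j$ of overwriting $B_1(i)$ by
$$\omega_{ij}=\begin{cases}\mathbf 1\{j\in B_2(i)\},&\varepsilon=0,\\[2pt] \min\Big\{1,\ \mathbf 1\{j\in B_1(i)\}+\dfrac{|B_1(i)\cap N(j)|}{\varepsilon d_j}\Big\},&\varepsilon>0,\end{cases}$$
where $0/0=0$. In both cases, for every set $I$ of units,
$$\sum_{i\in I}\omega_{ij}<1\ \Longrightarrow\ \bigcup_{i\in I}B_1(i)\text{ misses }j\text{ and contains at most }\varepsilon d_j\text{ neighbors of }j.\tag{2}$$
Choose $\Lambda\ge\max_j\sum_i\omega_{ij}$ and $q\in(0,1/2]$, and put
$$\omega_i=\sum_j\omega_{ij},\qquad \pi_i=\frac q{\omega_i+\Lambda}.$$

**The design.** Independently draw $Z^0\sim\mu_0$, selection indicators $\xi_i\sim{\rm Bernoulli}(\pi_i)$, and arms $\sigma_i\sim{\rm Bernoulli}(1/2)$. Set $Z_j=\sigma_i$ for the smallest $i$ with $\xi_i=1$ and $j\in B_1(i)$. If there is no such $i$, set $Z_j=Z^0_j$.

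**The estimators.** Let
$$u_j=\Big(1-\sum_i\xi_i\omega_{ij}\Big)_+,\qquad v_j=\Big(1-\sum_{i<j}\xi_i\omega_{ij}\Big)_+ .$$
Both have mean at least $1-q\ge1/2$. Hence $U_j=u_j/\mathbb Eu_j$ and $V_j=v_j/\mathbb Ev_j$ lie in $[0,2]$ and have mean one. The base estimator applies $\hat\tau_0$ to reweighted outcomes:
$$\hat\tau_B=2\hat\tau_0(Z^0,\tilde Y),\qquad \tilde Y_j=\tfrac12U_jY_j\,\mathbf 1\{j\text{ is }h_0\text{-exposed under }Z^0\}.$$
The ego estimator uses only the selected units:
$$\hat\tau_E=\frac1n\sum_j\frac{2\xi_j(2\sigma_j-1)}{\pi_j}V_jY_j .$$

**Proposition 2.** On every graph, the resulting design $\mu$ satisfies
$$r_h(\mu,\hat\tau_B)\le8\,r_{h_0}(\mu_0,\hat\tau_0)+32q\Lambda\qquad(0\le h\le h_0-\varepsilon),$$
$$r_h(\mu,\hat\tau_E)\le288\,\Lambda/q\qquad(0\le h\le1-\varepsilon).$$

When the threshold is never disclosed, we report the point of $[\hat\tau_E-\lambda,\hat\tau_E+\lambda]$ closest to $\hat\tau_B$. The width $\lambda$ is chosen in Appendix A.3.

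## 4 Theoretical Results

### 4.1 Theory

**Assumption 2 (Two-hop neighborhoods).** $|B_2(i)|\le D$ for all $i$, where $D\ge3$.

The bound $D$ may grow with $n$.

**Theorem 1.** Every graph satisfying Assumption 2 has
$$\rho^{\rm late}(G)\le CD^{2/3},\qquad \rho^{\rm ada}(G)\le C(D^2\log D)^{1/3}.$$
For all $D\ge D_0$ and $n\ge D^2$, there are graphs $G,G'$ on $n$ units satisfying Assumption 2 with
$$\rho^{\rm late}(G)\ge cD^{2/3},\qquad \rho^{\rm ada}(G')\ge c(D^2\log D)^{1/3}.$$

The lower bounds hold for every large $n$, so more data does not remove the price.

If degrees are at most $d$, then $D$ can be as large as $d^2+1$. A small slack in the threshold lets us replace $D$ by $d$. Define $\rho_\varepsilon^{\rm late}$ and $\rho_\varepsilon^{\rm ada}$ as in (1), but with $h\in[0,1-\varepsilon]$ and denominator $R^*_{h+\varepsilon}$.

**Theorem 2.** Let $0<\varepsilon<1/4$ and $d\ge1$. Every graph with degrees at most $d$ has $\rho_\varepsilon^{\rm late}\le C(d/\varepsilon)^{2/3}$. If $n\ge d^4$, it also has
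$$\rho_\varepsilon^{\rm ada}\le C\{(d/\varepsilon)^2\log(d/\varepsilon)\}^{1/3}.$$
For all $d\ge D_0$ and $n\ge d^2$, there are graphs on $n$ units with degrees at most $d$ for which $\rho_\varepsilon^{\rm late}\ge cd^{2/3}$ and $\rho_\varepsilon^{\rm ada}\ge c(d^2\log d)^{1/3}$, respectively.

Thiyageswaran et al. [2024, Section 5] suggest a separate threshold for each arm. For $h=(h^1,h^0)$, call a unit in arm $x$ exposed if $|x-e_i|\le1-h^x$, and define $\mathcal Y_h$ accordingly. These classes are no longer nested, and the price rises.

**Theorem 3.** Take the suprema in (1) over $h\in[0,1]^2$. Both prices are at most $CD$ under Assumption 2. For all $D\ge D_0$ and $n\ge D$, both are at least $cD$ on some graph on $n$ units satisfying Assumption 2.

### 4.2 A graph on which the price is largest

Let $D\ge D_0$, $n\ge D^2$ and $\ell\in\{1,\log D\}$. Set
$$s=2\big\lceil(D^2\ell)^{1/3}\big\rceil,\qquad w=s\Big\lfloor \frac D{25s}\Big\rfloor,\qquad m=\Big\lfloor\frac n{9w+4+w/s}\Big\rfloor .$$
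For large $D_0$,
$$w\asymp D,\qquad s^3\asymp w^2\ell,\qquad 12s\le w\le m,\qquad 9mw\le n\le10mw.\tag{3}$$

By Marcus, Spielman and Srivastava [2018], there is a 3-regular bipartite multigraph $F$ with sides $\{1,\dots,m\}$ and $\{1',\dots,m'\}$ whose second eigenvalue is at most $2\sqrt2$. Every set $A$ of at most $m$ vertices therefore has at least $(3-2\sqrt2)|A|/2\ge|A|/12$ edges to its complement.

The graph $G$ has *hubs* $a_v,b_v$ for each vertex $v$ of $F$, and hubs $g_{u,t}$ for $u\in[m]$ and $t\in[w/s]$. A *bundle* on a set of hubs is a set of new units, each adjacent to exactly those hubs. Add three kinds of bundles.

- **Rigid bundles**, of size $w$: one on $\{a_u,a_v\}$ and one on $\{b_u,b_v\}$ for each edge $uv$ of $F$.
- **Switch bundles**, of size $w$: one on $\{a_u,a_{u+1},a_{u'},b_u\}$ for each $u\in[m]$, with $u+1$ taken cyclically.
- **Light bundles**, of size $s$: one on $\{a_u,g_{u,t}\}$ and one on $\{b_u,g_{u,t}\}$ for each $u\in[m]$ and each $t$.

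Finally, add isolated units to reach $n$. Hubs have degree at most $6w$ and bundle units have degree at most 4. Hence $|B_2(i)|\le24w+1\le D$ for all $i$.

Informally, the rigid bundles force the $a$-hubs to act as one coin and the $b$-hubs as another. The experimenter has three options.

1. If the coins agree, every bundle can show both arms at threshold $1/4$. At threshold $1/2$, all switch bundles hide the same arm.
2. If the coins disagree, the switch bundles can show both arms at threshold $1/2$. Half the light bundles now hide an arm, so the risk has order $s$ at both thresholds.
3. If the coins disagree at a small fraction $q$ of the sites, expansion makes about $qm$ rigid bundles hide an arm. The two risks are then about $qw$ and $w/q$.

The oracle risks are about $1$ and $s$. The second option has price $s$, and the third has price at least $w/\sqrt s$. These meet at $s=w^{2/3}$. The next proposition shows that no other design does better.

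**Proposition 3.** On this graph, let $h_1\in(0,1/4]$ and $h_2\in(1/4,1/2]$.

(a) $R^*_{1/4}\le C$ and $R^*_{1/2}\le Cs$.

(b) If $\ell=1$, then $R_{h_1}(\mu)\le s/40$ implies $R_{h_2}(\mu)\ge cs^2$.

(c) If $\ell=\log D$, then $r_{h_1}(\mu,\hat\tau)\le s/40$ implies $r_{h_2}(\mu,\hat\tau)\ge cs^2$.

Take $h_1=1/4-\varepsilon$ and $h_2=1/2-\varepsilon$, with $0\le\varepsilon<1/4$. Then one of the two risk ratios is at least $cs$. This proves the lower bounds in Theorem 1 and, with $D=d$, those in Theorem 2.

The exponent $2/3$ persists for thresholds above one half and for additive outcomes.

**Proposition 4.** For all $D\ge D_0$ and $n\ge D^2$, some graph on $n$ units satisfying Assumption 2 has
$$\inf_\mu\max_{h\in\{2/3,\,3/4\}}R_h(\mu)/R_h^*\ge cD^{2/3}.$$
This remains true if each $\mathcal Y_h$ is restricted to outcomes of the form $y_i=\alpha_i+\beta_iz_i+f_i(e_i)$.

## 5 Discussion

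With bounded unit-specific outcomes, postponing the choice of threshold can cost a polynomial factor in MSE that no estimator recovers. The attainable improvement comes from the design. It suffices, in the worst case, to plan for one intermediate threshold and add a sparse layer of ego clusters for the larger ones. Our construction takes a near-minimax procedure for that threshold as an input, and we make no claim about computing one efficiently.

Three questions remain open. First, for maximum degree $d$ and no slack, our results only place the worst value of $\rho^{\rm late}$ between the orders $d^{2/3}$ and $d^{4/3}$. Second, our extremal graphs have very unequal degrees, and for regular graphs our best lower bound is the square root in Proposition 1. Third, our lower bounds use heterogeneous effects. The price may be smaller when all units share one dose-response function.

## References

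T. B. Armstrong, P. Kline and L. Sun. Adapting to misspecification. arXiv:2305.14265, 2023.

P. M. Aronow and C. Samii. Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics* 11, 2017.

L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24, 1996.

D. Eckles, B. Karrer and J. Ugander. Design and analysis of experiments in networks: Reducing bias from interference. *Journal of Causal Inference* 5, 2017.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability* 3, 1975.

C. Gao, C. Harshaw, F. Sävje and Y. Wang. On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726, 2026.

V. Kandiros, C. Harshaw and F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

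V. Kandiros, C. Pipis, C. Daskalakis and C. Harshaw. The conflict graph design: Estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908, 2024.

V. Karwa and E. M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35, 1990.

A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM Journal on Computing* 47, 2018.

G. Saint-Jacques, M. Varshney, J. Simpson and Y. Xu. Using ego-clusters to measure network effects at LinkedIn. arXiv:1903.08755, 2019.

M. Saveski, J. Pouget-Abadie, G. Saint-Jacques, W. Duan, S. Ghosh, Y. Xu and E. M. Airoldi. Detecting network effects: Randomizing over randomized experiments. *KDD*, 2017.

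J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics* 14, 1986.

V. Thiyageswaran, A. Kokot, J. Brennan, M. Meila, C. L. Yu and M. Fazel. Optimal design under interference, homophily, and robustness trade-offs. arXiv:2601.17145, 2026.

V. Thiyageswaran, T. McCormick and J. Brennan. Data-adaptive exposure thresholds for the Horvitz-Thompson estimator of the Average Treatment Effect in experiments with network interference. arXiv:2405.15887, 2024.

J. Ugander, B. Karrer, L. Backstrom and J. Kleinberg. Graph cluster randomization: Network exposure to multiple universes. *KDD*, 2013.

## A Appendix

We use two standard inequalities.

*Efron–Stein* [Steele, 1986]. Let $\phi$ be a function of independent Bernoulli$(p_i)$ variables. If changing the $i$th variable changes $\phi$ by at most $\delta_i$, then $\operatorname{Var}\phi\le\sum_ip_i\delta_i^2$.

*Freedman* [1975]. Let $\Sigma$ be a sum of martingale differences bounded in absolute value by $M$, whose conditional variances sum to at most $W$. Then
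$$\mathbb P\{|\Sigma|\ge t\}\le2\exp\{-t^2/(2W+2Mt)\}.$$

Every prior below is drawn independently of $Z$.

### A.1 Proofs to Lemma 1 and Proposition 1

*Proof to Lemma 1.* Draw independent fair signs $\eta_{S,x}$. For $i\in S$, put
$$y_i(x,e)=\eta_{S,x}\mathbf 1\{|x-e|\le1-h\},$$
and give all other units zero outcomes. Then $y\in\mathcal Y_h$ and $n\tau=\sum_S|S|(\eta_{S,1}-\eta_{S,0})$.

Given the data, the signs of hidden arms remain independent and fair, and the other signs are known. The posterior variance of $n\tau$ is therefore at least $\sum_S|S|^2\mathbf 1\{S\text{ hides an arm}\}$. The worst-case MSE is at least the Bayes risk, which is the expected posterior variance. ∎

*Proof to Proposition 1.* Cut the cycle into $m=n/(k+1)$ arcs of $k+1$ units. Each arc is a clique. Let $X$ count the arcs whose units all have the same arm. Lemma 1 gives
$$\mathbb EX\le nR_0(\mu)/(k+1)^2 .$$

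For each arm $x$, independently, draw $\theta_x$ uniformly from $[0,1]$. Given $\theta_x$, draw independent Bernoulli$(\theta_x)$ values $\eta_{S,x}$ for the arcs $S$. Put $y_i(x,e)=\eta_{S,x}\mathbf 1\{e=x\}$ for $i\in S$.

The data reveal $\eta_{S,x}$ only if all of $S$ is in arm $x$. Given $Z$, some arm thus has $j\le X/2\le m/2$ revealed values. By the beta-binomial variance formula, the expected posterior variance of $\sum_S\eta_{S,x}$ for this arm is
$$\frac{(m-j)(m+2)}{6(j+2)}\ge\frac{m^2}{6(X+4)} .$$
The two arms are independent under the posterior, and $\tau=m^{-1}\sum_S(\eta_{S,1}-\eta_{S,0})$. Jensen's inequality gives $R_1(\mu)\ge n/\{6(\mathbb EX+4)\}$. Since $R_0(\mu)\ge1$ and $n\ge(k+1)^2$, we have $\mathbb EX+4\le5nR_0(\mu)/(k+1)^2$. The product bound follows.

For the upper bound, apply Proposition 2 with $\varepsilon=h_0=0$, the Bernoulli base design, $\Lambda=4k+1$ and $q=t/(2k)$. Taking $t=k$ gives $R_1^*\le Ck$. Every arc hides an arm at $h=1$, so Lemma 1 gives $R_1^*\ge k+1$. The last claim follows from the product bound and the choice $t=\sqrt k$. ∎

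### A.2 Proof to Proposition 2

We have $\sum_i\omega_i\le n\Lambda$. Changing $\xi_i$ changes each of $U_j$ and $V_j$ by at most $2\omega_{ij}$.

*The base estimator.* Let $y\in\mathcal Y_h$ with $h\le h_0-\varepsilon$. Suppose that $U_j>0$ and that $j$ is $h_0$-exposed under $Z^0$. By (2), $Z_j=Z_j^0$ and $j$ is $h$-exposed under $Z$, so $Y_j=y_j^{Z_j^0}$. Hence $\tilde Y$ is exactly the vector observed under $Z^0$ for the outcomes
$$\tilde y_j(x,e)=\tfrac12U_j\,y_j^x\,\mathbf 1\{|x-e|\le1-h_0\}.$$
These outcomes lie in $\mathcal Y_{h_0}$, and they are random only through $\xi$. Their average effect is $\bar\tau/2$, where $\bar\tau=n^{-1}\sum_jU_j\tau_j$. Since $Z^0$ is independent of $\xi$,
$$n\,\mathbb E[(\hat\tau_B-\bar\tau)^2\mid\xi]\le4r_{h_0}(\mu_0,\hat\tau_0).$$
Also $\mathbb E\bar\tau=\tau$, and Efron–Stein gives
$$\operatorname{Var}(n\bar\tau)\le\sum_i\pi_i(4\omega_i)^2\le16q\sum_i\omega_i\le16qn\Lambda .$$
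The first claim follows from $(a+b)^2\le2a^2+2b^2$.

*The ego estimator.* Let $y\in\mathcal Y_{1-\varepsilon}$. If $\xi_j=1$ and $V_j>0$, then (2) shows that $Z_j=\sigma_j$ and that $j$ is $(1-\varepsilon)$-exposed. Thus
$$n\hat\tau_E=\sum_jV_jX_j,\qquad X_j=2\xi_j(2\sigma_j-1)y_j^{\sigma_j}/\pi_j .$$
Here $\mathbb EX_j=\tau_j$, and $V_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. So $\hat\tau_E$ is unbiased.

Let $\mathcal F_i$ be generated by $(\xi_j,\sigma_j)_{j\le i}$. The Doob martingale of $n(\hat\tau_E-\tau)$ has increments
$$\Delta_i=V_i(X_i-\tau_i)+\sum_{j>i}\tau_j\big(\mathbb E[V_j\mid\mathcal F_i]-\mathbb E[V_j\mid\mathcal F_{i-1}]\big).$$
The last sum equals $(\xi_i-\pi_i)\gamma_i$, where $\gamma_i$ is $\mathcal F_{i-1}$-measurable and $|\gamma_i|\le4\omega_i\le2/\pi_i$. Therefore $|\Delta_i|\le6(\xi_i/\pi_i+1)$, which gives
$$|\Delta_i|\le M:=\frac{12(\max_j\omega_j+\Lambda)}q,\qquad 
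\sum_i\mathbb E[\Delta_i^2\mid\mathcal F_{i-1}]\le\sum_i\frac{144}{\pi_i}\le W:=\frac{288\,n\Lambda}q.\tag{4}$$
The second claim follows. ∎

### A.3 Proofs to the upper bounds in Theorems 1 and 2

For Theorem 1, take $\varepsilon=0$ and $\Lambda=D$. For Theorem 2, take $\Lambda=(d+1)(1+1/\varepsilon)$. This is allowed because
$$\sum_i|B_1(i)\cap N(j)|=\sum_{v\in N(j)}(d_v+1)\le d_j(d+1).$$

Let $\ell=1$ for the late price and $\ell=\log\Lambda$ for the adaptive price. Put
$$T=(\Lambda^2\ell)^{1/3},\qquad q=T/(2\Lambda).$$
Then $1\le\ell\le T\le\Lambda$ and $\Lambda\ell/q=2T^2$.

The function $h\mapsto R_h^*$ is nondecreasing. It is constant on each interval $(h',h'']$ between consecutive points of the finite set consisting of $0$, $1$ and the fractions $u/d_i$. Since $R_0^*\le4$, there is a largest $h_0$ with $R^*_{h_0}\le4T$. Choose a base procedure with $r_{h_0}(\mu_0,\hat\tau_0)\le5T$.

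We have $R^*_{h+\varepsilon}\ge1$ always, and $R^*_{h+\varepsilon}>4T$ when $h+\varepsilon>h_0$. To obtain price $CT$, it is therefore enough to achieve
$$\text{risk}\le CT\ \text{ if }h+\varepsilon\le h_0,\qquad \text{risk}\le CT^2\ \text{ for all }h\le1-\varepsilon.\tag{5}$$

*The late price.* By Proposition 2, $\hat\tau_B$ gives the first bound in (5) and $\hat\tau_E$ gives the second.

*The adaptive price.* If $n<2T^2$, clip $\hat\tau_B$ to $[-2,2]$. This preserves the first bound, and the risk is always at most $16n\le32T^2$.

Now suppose $n\ge2T^2$. We first check that $M^2\ell\le CW$ in (4). We have $\Lambda^2\ell/q^2=2T^2\Lambda/q\le n\Lambda/q$. This settles the case of Theorem 1, where $\omega_j\le\Lambda$. In Theorem 2, $\omega_j^2\le(d^2+1)^2\le4n$ and $\ell/q\le2\Lambda$, so also $\omega_j^2\ell/q^2\le8n\Lambda/q$.

Freedman's inequality now gives an absolute constant $c_1\in(0,1]$ such that
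$$\mathbb P\{n|\hat\tau_E-\tau|\ge t\}\le2\exp\big(-c_1t\sqrt{\ell/W}\big)\qquad\text{for }t\ge\sqrt{W\ell}.$$
Set $\lambda=2\sqrt{W\ell}/(c_1n)$. Integrating the tail and using $e^{-2\ell}=\Lambda^{-2}$, we get
$$n\,\mathbb E(|\hat\tau_E-\tau|-\lambda)_+^2\le\frac{CW}{n\Lambda^2}\le C,\qquad n\lambda^2\le CT^2 .$$

Let $\hat\tau$ be the projection of $\hat\tau_B$ onto $[\hat\tau_E-\lambda,\hat\tau_E+\lambda]$. Projection is 1-Lipschitz, so
$$|\hat\tau-\tau|\le|\hat\tau_B-\tau|+(|\hat\tau_E-\tau|-\lambda)_+ .$$
Also $|\hat\tau-\tau|\le|\hat\tau_E-\tau|+\lambda$. With Proposition 2, these two inequalities give both bounds in (5) for the single estimator $\hat\tau$. ∎

### A.4 Proof to Proposition 3

All units of a bundle have the same treated fraction $e$. Call the bundle *open at $h$* if $h\le e\le1-h$, and *closed* otherwise. In an open bundle every unit is $h$-exposed, whatever its arm. A closed bundle hides an arm.

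For $0<h\le1/2$, a bundle on two hubs is open exactly when the hubs differ. A switch bundle is open at $h_1$ unless its four hubs agree. It is open at $h_2$ exactly when two of them are treated.

**Step 1: the oracle designs.** Split every bundle into pairs, and treat one unit of each pair by an independent fair coin. Every hub then has $e=1/2$, so it is $h$-exposed for all $h\le1/2$.

For the hubs, start from a reference assignment and flip each hub $v$ independently with probability $p_v$. This is similar to the hole punching of Eckles et al. [2017]. Take $p_v=1/w$ for the $a$-hubs and $b$-hubs. The remaining choices are as follows, for all $u\in[m]$.

| $h$ | $a_u$ | $a_{u'}$ | $b_u$ | $b_{u'}$ | $g_{u,t}$ | $p_v$ for $g$-hubs |
|---|---|---|---|---|---|---|
| $1/4$ | 1 | 0 | 1 | 0 | 0 | $1/s$ |
| $1/2$ | 1 | 0 | 0 | 1 | 0 | $1/2$ |

Treat isolated units as hubs with $p_v=1/2$. In both designs, each bundle is open at the relevant $h$ with probability at least $1/2$. With $P_v(x)=\mathbb P\{Z_v=x\}$, define
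$$n\hat\tau=\sum_{\text{hubs }v}\frac{(2Z_v-1)Y_v}{P_v(Z_v)}+\sum_{\text{bundles }S}\frac{\mathbf 1\{S\text{ open}\}}{\mathbb P\{S\text{ open}\}}\sum_{i\in S}2(2Z_i-1)Y_i .$$
Only $h$-exposed units contribute, and $\hat\tau$ is unbiased on $\mathcal Y_h$.

Given the hubs, the pairs contribute independent bounded terms, so the conditional variance of $n\hat\tau$ is $O(n)$. Flipping hub $v$ changes the conditional mean by $O(1/p_v+d_v)$. By Efron–Stein,
$$\operatorname{Var}(n\hat\tau)\le Cn+C\sum_v\big(1/p_v+p_vd_v^2\big).$$
The $4m$ hubs $a_v,b_v$ contribute $O(w)$ each, and isolated units contribute $O(1)$ each. The $mw/s$ hubs $g_{u,t}$ contribute $O(s)$ each in the first design and $O(s^2)$ each in the second. The totals are $O(n)$ and $O(ns)$, which proves (a).

**Step 2: a design that is good at $h_1$ often hides one arm at $h_2$.** Assume $R_{h_1}(\mu)\le s/40$, as holds in both (b) and (c).

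Let $X$ count the closed rigid bundles. Let $X'$ count the $u\in[m]$ with $Z_{a_u}\ne Z_{b_u}$. For each such $u$ and each of the $w/s$ values of $t$, one of the two light bundles at $g_{u,t}$ is closed. Lemma 1 and (3) give
$$w^2\,\mathbb EX+ws\,\mathbb EX'\le ns/40\le mws/4 .$$
By Markov's inequality, with probability at least $1/2$ we have $wX+sX'\le ms/2$. Since $w\ge12s$, this implies
$$12X+X'\le m/2,\qquad 24X\le\nu:=12ms/w.\tag{6}$$

Fix an assignment satisfying (6). Label the vertices of $F$ by $Z_{a_v}$ on the unprimed side and by $1-Z_{a_v}$ on the primed side. An edge joins different labels exactly when its rigid bundle of $a$-hubs is closed. Let $\alpha$ be a majority label, and call $a_v$ *deviant* if $v$ has the other label. Define $\beta$ and the deviant $b$-hubs in the same way. By the expansion of $F$, there are at most $12X$ deviant hubs in total.

By (6), there is a $u\in[m]$ such that neither $a_u$ nor $b_u$ is deviant and $Z_{a_u}=Z_{b_u}$. Hence $\alpha=\beta$. A switch bundle with no deviant hub therefore has exactly one hub in arm $1-\alpha$. Each hub belongs to at most two switch bundles, so at most $24X\le\nu$ switch bundles have a deviant hub.

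It follows that there is a non-random arm $x$ for which the event
$$E=\{\text{at most }\nu\text{ switch bundles have two or more hubs in arm }x\}$$
has probability at least $1/4$.

**Step 3: a testing bound.** For a unit $i$ in the $u$th switch bundle, set
$$y_i(x,e)=\begin{cases}\eta_u,&|x-e|\le1-h_2,\\ \eta_u',&\text{otherwise}.\end{cases}$$
Set all other potential outcomes to zero. We use two kinds of prior.

- Under $P_\theta$, all $\eta_u,\eta_u'$ are independent signs, with $\mathbb E\eta_u=\theta$ and $\mathbb E\eta_u'=0$. This prior is supported on $\mathcal Y_{h_2}$.
- Under $Q$, the $\eta_u$ are independent fair signs and $\eta_u'=\eta_u$. This prior is supported on $\mathcal Y_0\subseteq\mathcal Y_{h_1}$.

The units of a bundle share one value of $e$, so a bundle reveals at most one of $\eta_u$ and $\eta_u'$. Thus $Q$ and $P_0$ give the same law for the data. Under $P_\theta$, a bundle reveals $\eta_u$ only if two or more of its hubs are in arm $x$. The likelihood ratio $\mathcal L$ of the data under $P_\theta$ to the data under $P_0$ therefore satisfies
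$$\mathbb E_0[\mathcal L^2\mathbf 1_E]\le(1+\theta^2)^\nu\le e^{\nu\theta^2}.$$

We may assume $x=1$, since otherwise we can change the signs of $\tau$ and $\hat\tau$. Then $\tau=\kappa m^{-1}\sum_u\eta_u$, where $\kappa=mw/n\in[1/10,1/9]$. Its mean is $\kappa\theta$ under $P_\theta$ and zero under $Q$. Under both priors, $n\operatorname{Var}\tau\le w$.

Fix an estimator and write $r_j=r_{h_j}(\mu,\hat\tau)$. Let $A=\{\hat\tau>\kappa\theta/2\}$ and $J=n\kappa^2\theta^2/8$. Markov's inequality gives
$$P_\theta(A^c)\le\frac{r_2+w}J,\qquad P_0(A)=Q(A)\le\frac{r_1+w}J .$$
By Cauchy–Schwarz, $P_\theta(A\cap E)^2\le P_0(A)\,\mathbb E_0[\mathcal L^2\mathbf 1_E]$. Hence
$$\frac14\le\mathbb P(E)\le\frac{r_2+w}J+\Big(e^{\nu\theta^2}\,\frac{r_1+w}J\Big)^{1/2}.\tag{7}$$

Choose $\theta>0$ so that $\nu\theta^2=1$ in case (b), and $\nu\theta^2=\frac14\log w$ in case (c). Since $\nu\ge12s$, we have $\theta\le1$. In both cases (3) gives
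$$J=\frac{\kappa w^2\,\nu\theta^2}{96s}\asymp\frac{w^2\ell}s\asymp s^2\ge w^{4/3}.$$

In case (b), use $r_1\le r_2$ in (7) to get $r_2+w\ge J/200$ for every estimator. In case (c), $r_1\le s/40\le w$, so the square root in (7) is $O(w^{-1/24})$. For large $D_0$ it is at most $1/8$, and then $r_2+w\ge J/8$. Since $w/J=O(w^{-1/3})$, both cases give $r_2\ge cs^2$. ∎

### A.5 Proof to Proposition 4

Modify the graph of Section 4.2, with $\ell=1$, as follows.

- Give two private leaves to each unit of a rigid or light bundle, and five to each unit of a switch bundle.
- If a hub has degree $d_v$, attach $4d_v$ new neighbors to it, called *pads*. Give each pad three private leaves.

This graph has $O(mw)$ non-isolated units, and its two-hop balls have size $O(w)$. Take $w\asymp D$ to be a multiple of $s$ that is a sufficiently small fraction of $D$. Take $m$ as large as $n$ allows, and fill up with isolated units. Then Assumption 2 holds, and so does (3) with 10 replaced by an absolute constant $C_0$.

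A unit of a two-hub bundle now has degree 4. At either threshold it needs three agreeing neighbors, and hence at least one agreeing hub. A switch unit has degree 9. It needs six agreeing neighbors at $2/3$ and seven at $3/4$, and hence at least one or two agreeing hubs, respectively. These conditions on the hubs are also sufficient when leaves copy their parents. They are exactly the conditions for thresholds $1/4$ and $1/2$ in the original graph.

*Oracle designs.* Use the designs of Step 1, and let leaves copy their parents. Split the pads of each hub into blocks of eight. In each block, independently, give one uniformly chosen pad the arm opposite to the hub, and give the other seven the hub's arm. Each hub then agrees with $4/5$ of its neighbors, each pad with at least $3/4$, and each leaf with its only neighbor.

Weight each pad by the inverse probability of its arm given the hubs, which is at most 8. Give each leaf its parent's weight. The variance calculation of Step 1 changes only by constant factors. Thus $R^*_{2/3}\le C$ and $R^*_{3/4}\le Cs$, and these bounds also hold for any subclass of outcomes.

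*Lower bound.* If $R_{2/3}(\mu)\le s/(4C_0)$, Step 2 applies unchanged. In Step 3, take $h_2=3/4$, set $\eta_u'=0$, and use $P_0$ in place of $Q$. This gives (7) with $r_2$ in place of $r_1$, and with $\kappa\ge1/C_0$. As in case (b), $R_{3/4}(\mu)\ge cs^2$. So one of the two ratios is at least $cs$.

*Additive outcomes.* Each prior just used has the form $y_i(x,e)=\zeta_{i,x}\mathbf 1\{|x-e|\le1-h\}$. Replace it by
$$y_i(x,e)=f_i(e)=\zeta_{i,1}\mathbf 1\{e\ge h\}+\zeta_{i,0}\mathbf 1\{e\le1-h\}.$$
Because $h>1/2$, these outcomes lie in $\mathcal Y_h$ and have the same $\tau$. Observing $\zeta_{i,x}$ still requires the same number of hubs in arm $x$, which is all that the argument used. ∎

### A.6 Proof to Theorem 3

The proof of Lemma 1 applies to two thresholds without change, so $R_h^*\ge1$. With $\varepsilon=0$, $\Lambda=D$ and $q=1/2$, the ego estimator has risk at most $576D$ on $\mathcal Y_1$, which contains every class. This proves the upper bound.

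For the lower bound, let $w=3\lfloor D/6\rfloor$. Take $\lfloor n/(2w)\rfloor$ disjoint copies of the complete bipartite graph $K_{w,w}$, and leave the remaining units isolated. The copies contain at least $n/2$ units. Consider $h=(1/3,2/3)$ and $h'=(2/3,1/3)$.

Split each side of each copy into triples, and treat one uniformly chosen unit of each triple, independently. Assign isolated units by fair coins. Every non-isolated unit has $e=1/3$, so every unit is $h$-exposed in either arm. The Horvitz–Thompson estimator is then $1/n$ times a sum of at most $n$ independent bounded terms, and $R_h^*\le C$. Treating two units of each triple gives $R_{h'}^*\le C$.

Under any assignment, the units of one side share a value of $e$. The side hides an arm at $h$ unless $e=1/3$, and it hides an arm at $h'$ unless $e=2/3$. Adding the two bounds from Lemma 1 gives
$$R_h(\mu)+R_{h'}(\mu)\ge w/2$$
for every design. Both prices are therefore at least $cD$. ∎
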